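\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{epigraph}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Kit of Nontransitive Dice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the $n$-sided dice with faces in $\{1,\dots,n\}$ and face sum $n(n+1)/2$. For $n\ge4$, every nonstandard die loses to some die that is a one-step, the move of a single pip, away from the standard die. We ask how many dice a player must own in order to have a winning reply to every nonstandard die. The answer is $(1+o(1))\,n/\log_2 n$. If her dice must lie within $r$ one-steps of the standard die, where $r\to\infty$ and $r\le n^2$, the answer is $(2+o(1))\,n/\log_2 r$. The dice that attain these bounds are explicit. For fixed $\varepsilon>0$ and large $n$, any $(1-\varepsilon)\,n/\log_2 n$ dice are simultaneously tied by exponentially many others.
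\end{abstract}

\newpage
\section{Introduction}\setlength{\epigraphwidth}{3in}
\epigraph{The very dice obey him,\\ And in our sports my better cunning faints\\ Under his chance.}{William Shakespeare,\\ Antony and Cleopatra}

The trick that Gardner \cite{gardner} made famous needs only four dice. Its owner lets her opponent pick one of them, and then picks another that beats it. A warier opponent might insist on numbering his own die. How many dice would she then have to carry?

A natural rule is that a die must have $n$ faces, numbered from $\{1,\dots,n\}$, with the same total as the standard die $[1,2,\dots,n]$. There are on the order of $4^n/n^2$ such dice (see \cite{conrey}). Much is now known about contests among a few of them chosen at random: see \cite{conrey}, \cite{polymath} and \cite{sah}. On the strategic side, Finkelstein and Thorp \cite{ft} show that the standard die ties every die and that, for $n\ge4$, every other die can be beaten; see also \cite{de}.

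In this paper we call a set of dice a \emph{kit} if every nonstandard die loses to at least one of its members. We show that the smallest kit has $(1+o(1))\,n/\log_2 n$ dice. We also find the price of using only dice that resemble the standard one. A \emph{one-step} moves a single pip from one face to another. If each die in the kit must be within $r$ one-steps of the standard die, where $r\to\infty$ and $r\le n^2$, then the smallest size is $(2+o(1))\,n/\log_2 r$. For bounded $r$ it is of order $n$.

The question comes from Hulko and Whitmeyer \cite{hw}, the work nearest to ours. Their Corollary 1 says that the dice a single one-step from the standard die form a kit. There are $(n-2)^2$ of these \cite{conrey}. A short argument from their Lemma 1, given in Remark \ref{rem:linear} below, reduces the number to $n-1$. We know of no smaller earlier kit, and of no earlier lower bound that grows with $n$. Dominating sets of dice have also been studied by Alon, Brightwell, Kierstead, Kostochka and Winkler \cite{alon}. They prove that a tournament realized by arbitrary $n$-sided dice has a dominating set of size $O(n\log n)$, and Ai and Yi \cite{ai} recently proved that this order is right in the worst case.

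Our result concerns one particular family, in which ties occur and must be broken, and it determines the leading constant. It also passes a barrier. No argument that applies equally to lotteries over dice can use fewer than $n-1$ dice, as we explain at the end of the paper. Our construction exploits the fact that each value appears on a whole number of faces.

Finally, the problem has a relative in coin weighing, where about $2n/\log_2 n$ weighings identify the false coins among $n$ (see \cite{er} and \cite{lind}). Our lower bound adapts the counting argument of Erd\H{o}s and R\'enyi \cite{er}, in the entropy form of Pippenger \cite{pip}. Our construction uses two known devices. One is that greedy change in binary coins is the unique way to pay with the fewest coins. This yields sets of weights whose total has only one representation, an idea that is folklore and is developed by Fonollosa \cite{fon}. The other is that margins which add up to zero must either all vanish or include a win, as in \cite[Proposition 6.1]{ai}.

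\section{The Basic Problem}

Throughout, $n\ge4$ and logarithms are to base $2$. A \textbf{die} is a multiset $A=[a_1,\dots,a_n]$ of elements of $\{1,\dots,n\}$ with sum $n(n+1)/2$. The \textbf{standard} die is $S_n=[1,\dots,n]$. The \textbf{margin} of $A$ over $B$ is
\[
M(A,B)=\sum_{i,j}\operatorname{sgn}(a_i-b_j).
\]
We say that $A$ \textbf{beats} $B$ if $M(A,B)>0$, and that they \textbf{tie} if $M(A,B)=0$.

Let $x_k(A)$ be the number of faces of $A$ equal to $k$, minus one. The map $A\mapsto x(A)$ identifies the dice with the vectors $x\in\mathbb Z^n$ that satisfy
\begin{equation}\label{eq:die}
x_k\ge-1\ \text{ for all }k,\qquad \sum_{k=1}^n x_k=0,\qquad \sum_{k=1}^n kx_k=0,
\end{equation}
and we will often name a die by its vector. The standard die is the zero vector. We write $e_k$ for the $k$th unit vector and $\mathbf 1_J$ for the indicator vector of a set $J$.

For each die put $h_0=0$ and, for $1\le k\le n$,
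\[
h_k=x_1+\dots+x_k,\qquad g_k=h_{k-1}+h_k.
\]
By \eqref{eq:die} we have $h_n=0$ and $\sum_k h_k=0$. Hence
\begin{equation}\label{eq:g}
\sum_{k=1}^n g_k=0,\qquad g_1=x_1,\qquad g_{k+1}-g_k=x_k+x_{k+1}.
\end{equation}
A face of value $k$ is above $k-1+h_{k-1}(B)$ faces of $B$ and below $n-k-h_k(B)$ of them, so its net score is $2k-n-1+g_k(B)$. The terms $2k-n-1$ cancel when summed over the faces of a die $A$. Together with the first identity in \eqref{eq:g}, this gives
\begin{equation}\label{eq:margin}
M(A,B)=\sum_{k=1}^n\big(1+x_k(A)\big)g_k(B)=x(A)\cdot g(B).
\end{equation}
In particular, $S_n$ ties every die.

Following \cite{hw}, a \textbf{one-step} lowers one face by $1$ and raises another by $1$, keeping both in $\{1,\dots,n\}$. Call a die \textbf{$r$-close} if it can be reached from $S_n$ in at most $r$ one-steps.

\begin{remark}\label{rem:close}
Suppose the faces of a die $A$ can be listed so that $\sum_i|a_i-i|\le2r$. Then $A$ is $r$-close: starting from $S_n$, repeatedly lower a face that is above its target and raise one that is below its target. In particular, every die is $n^2$-close.
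\end{remark}

\subsection{The Kit}

Amy packs a set of dice. Bob then chooses any nonstandard die, and Amy must reply with one of the dice she packed. Her set is a \textbf{kit} if she always has a reply that beats Bob's die. Let $\beta(n)$ be the smallest size of a kit. For an integer $r\ge1$, let $\beta(n,r)$ be the smallest size of a kit of $r$-close dice. Bob's choice is not restricted by $r$. By Remark \ref{rem:close}, $\beta(n)=\beta(n,n^2)$.

\begin{example}
For $n=4$ the nonstandard dice are $X=[1,1,4,4]$, $Y=[2,2,2,4]$, $Z=[1,3,3,3]$ and $W=[2,2,3,3]$. Only $Y$ beats $X$, only $X$ beats $Z$, and only $Z$ beats $W$. Since $Z$ also beats $Y$, the smallest kit is $\{X,Y,Z\}$, and $\beta(4)=3$.
\end{example}

Our main theorem gives the size of the smallest kit, uniformly in $n$ and $r$.

\begin{theorem}\label{thm:main}
For all integers $n\ge4$ and $4\le r\le n^2$,
\[
\beta(n,r)=\frac{2n}{\log r}\left(1+O\!\left(\frac{\log\log r}{\log r}\right)\right),
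\]
where the implied constant is absolute. In particular, $\beta(n)=(1+o(1))\,n/\log n$.
\end{theorem}

The theorem rests on two propositions. Proposition \ref{prop:upper} builds a small kit, and Proposition \ref{prop:lower} shows that any appreciably smaller set of dice is tied by a nonstandard die. We begin with a cycle of one-steps. Put $z_i=e_{i+1}-e_i$ and, for $3\le q\le n-1$,
\[
\mathcal C_q=\{z_1-z_2,\ z_2-z_3,\ \dots,\ z_{q-1}-z_q,\ z_q-z_1\}.
\]
Each member $z_i-z_j$ is a $1$-close die, obtained from $S_n$ by raising the face $i$ and lowering the different face $j+1$.

\begin{lemma}\label{lem:cycle}
Let $B$ be a die and let $g=g(B)$.
\begin{enumerate}
\item[(a)] If no member of $\mathcal C_q$ beats $B$, then $k\mapsto g_k$ is affine on $\{1,\dots,q+1\}$.
\item[(b)] If an affine function $\alpha$ satisfies $\alpha(1)=g_1$, $\alpha(2)=g_2$ and $\sum_{k=1}^n\alpha(k)=0$, then $\alpha=0$.
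\end{enumerate}
\end{lemma}

\begin{proof}
(a) The members of $\mathcal C_q$ add up to zero, and so by \eqref{eq:margin} do their margins over $B$. If no margin is positive, all vanish. Then $z_i\cdot g=g_{i+1}-g_i$ is the same for $i=1,\dots,q$.

(b) We have $\alpha(k)=\delta\,(k-\frac{n+1}{2})$, where $\delta=g_2-g_1$ is an integer. By \eqref{eq:g}, $x_1(B)=-\delta(n-1)/2$ and $x_2(B)=\delta(n+1)/2$. Both are at least $-1$ and $n\ge4$, so $\delta=0$.
\end{proof}

\begin{remark}\label{rem:linear}
If no member of $\mathcal C_{n-1}$ beats $B$, then Lemma \ref{lem:cycle} and \eqref{eq:g} give $g(B)=0$, whence $B=S_n$. The passage from an affine $g(B)$ to $B=S_n$ is Lemma 1 of \cite{hw} in different notation. Thus $\beta(n,r)\le n-1$ for every $r\ge1$.
\end{remark}

This kit spends about one die on each value. The next spends about one die on each block of $L$ values.

\begin{proposition}\label{prop:upper}
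Let $L\ge2$ be an integer, and put $Q=L^2+1$ and $K=L2^L$. If $n\ge Q+2$ and $r\ge K^2Q$, then
\[
\beta(n,r)\le\frac nL+\frac{4n}{L^2}+6KQ.
\]
\end{proposition}

\begin{proof}
We first show that a single linear equation can force a die to be standard on a whole block.

\begin{lemma}\label{lem:binary}
Let $B$ be a die and let $0\le p\le n-L$. If
\[
h_p(B)=0\qquad\text{and}\qquad\sum_{i=1}^L2^{i-1}g_{p+i}(B)=0,
\]
then $x_{p+1}(B)=\dots=x_{p+L}(B)=0$.
\end{lemma}

\begin{proof}
Since $h_p=0$, we have $g_{p+i}=x_{p+i}+2\sum_{j=1}^{i-1}x_{p+j}$. The second hypothesis therefore reads
\[
\sum_{j=1}^L\big(2^{L+1}-3\cdot2^{j-1}\big)x_{p+j}=0.
\]
Reducing modulo $3$ shows that $\sum_jx_{p+j}=3t$ for an integer $t$, and then $\sum_j2^{j-1}x_{p+j}=2^{L+1}t$.

Take a purse with $1+x_{p+j}\ge0$ coins of denomination $2^{j-1}$, for $j=1,\dots,L$. It holds $L+3t$ coins, and its value is
\[
2^L-1+4t\cdot2^{L-1}.
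\]
This value is nonnegative, so $t\ge0$. As long as the purse has two equal coins of denomination less than $2^{L-1}$, exchange them for one coin of twice the denomination. At the end there is at most one coin of each denomination below $2^{L-1}$. The value is $-1$ modulo $2^{L-1}$, so there is exactly one of each, and there are $1+4t$ coins of denomination $2^{L-1}$.

The purse now holds $L+4t$ coins. Each exchange removed one coin, so the number of exchanges was $-t$. Hence $t=0$, no exchange took place, and the purse held one coin of each denomination from the start.
\end{proof}

\begin{example}
For $L=3$ the coefficients $2^{L+1}-3\cdot2^{j-1}$ are $13$, $10$ and $4$. The lemma says that $13+10+4$ is the only way to write $27$ as a sum of these numbers, even with repetitions.
\end{example}

We must now find dice that impose such equations on any die they fail to beat. For each integer $c$ with $K+1\le c\le\lfloor n/Q\rfloor-K$, call
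\[
I_c=\{cQ+1,\dots,cQ+L^2\}
\]
a \emph{segment}. The values in $\{1,\dots,n\}$ that lie in no segment are \emph{anchors}. They include $1,\dots,Q+2$ and all multiples of $Q$ up to $n$. An anchor that is not a multiple of $Q$ is among the first $(K+1)Q$ or the last $KQ$ values. So the number $N$ of anchors satisfies
\begin{equation}\label{eq:anchors}
N\le n/Q+(2K+1)Q.
\end{equation}
The anchors supply the faces needed to turn a pattern on a segment into a die.

\begin{lemma}\label{lem:complete}
Let $u$ be a nonnegative integer vector supported on a segment, with coordinate sum $s$, where $1\le s\le K$. Then there is an $r$-close die $\widehat u$ such that $\widehat u-u$ is supported on the anchors. If $u$ has entries in $\{0,1\}$, then $-\widehat u$ is also an $r$-close die.
\end{lemma}

\begin{proof}
Let the segment be $I_c$. Put $\mu=\sum_kku_k$, $\sigma=\lceil\mu/Q\rceil$ and $t=\sigma Q-\mu$. Then $sc\le\sigma\le s(c+1)$ and $0\le t<Q$.

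The sums of the $s$-element subsets of $\{c-s+1,\dots,c+s\}$ fill an interval of integers, because we can pass from the lowest subset to the highest by raising one element by $1$ at a time. The lowest sum is at most $sc$, and the highest is at least $s(c+1)$. So some such subset $T$ has sum $\sigma$. Define
\[
\widehat u=u-\sum_{j\in T}e_{jQ}-e_1+e_{1+t}.
\]
For $j\in T$ we have $1+t<2Q\le jQ\le n$, by the range of $c$. Thus $\widehat u-u$ is supported on the anchors and has entries in $\{-1,0,1\}$. Also $\sum_k\widehat u_k=0$ and $\sum_kk\widehat u_k=\mu-\sigma Q+t=0$. Hence $\widehat u$ satisfies \eqref{eq:die}, and so does $-\widehat u$ when $u$ has entries in $\{0,1\}$.

Either die arises from $S_n$ by changing $s$ faces by at most $sQ$ each, and one further face by $t$. The total change is at most $s^2Q+Q\le2r$, so Remark \ref{rem:close} applies.
\end{proof}

The kit consists of three groups of dice.

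\begin{enumerate}
\item The $Q+1$ dice of $\mathcal C_{Q+1}$.

\item For each anchor $p>Q+2$, let $p'$ be the preceding anchor and let $t=p-p'\le Q$. Take the two dice
\[
\pm\big(e_p-e_{p'}-e_{1+t}+e_1\big).
\]
Since $1<1+t<p'<p$, both satisfy \eqref{eq:die}. Each changes two faces of $S_n$ by $t$, and so is $r$-close.

\item Cut each segment $I$ into consecutive blocks $J_1,\dots,J_L$ of length $L$. Let $v_j$ have the entries $1,2,4,\dots,2^{L-1}$ on $J_j$, in that order, and vanish elsewhere. Let $\bar v_j=2^L\mathbf 1_{J_j}-v_j$. With the convention $\bar v_0=v_{L+1}=0$, put
\[
u_0=\mathbf 1_I,\qquad u_j=\bar v_{j-1}+v_j\quad(1\le j\le L+1).
\]
These vectors are nonnegative, each has coordinate sum between $1$ and $K$, and
\begin{equation}\label{eq:sum}
2^L(-u_0)+u_1+\dots+u_{L+1}=0.
\end{equation}
Take the $L+2$ dice $-\widehat u_0,\widehat u_1,\dots,\widehat u_{L+1}$ from Lemma \ref{lem:complete}.
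\end{enumerate}

The first two groups contain at most $2N$ dice, and there are at most $n/Q$ segments. By \eqref{eq:anchors}, the total is at most
\[
\frac{(L+4)n}{Q}+2(2K+1)Q\le\frac nL+\frac{4n}{L^2}+6KQ.
\]

Now let $B$ be a die that none of these beats, and write $x,h,g$ for its vectors. We must show that $B=S_n$.

By the first group and Lemma \ref{lem:cycle}(a), $g$ agrees on $\{1,\dots,Q+2\}$ with an affine function $\alpha$. Put $f_k=g_k-\alpha(k)$ for $1\le k\le n$. By \eqref{eq:die}, every die is orthogonal to every affine function, so $M(A,B)=x(A)\cdot f$ for every die $A$. The second group then gives $f_p=f_{p'}$ for each anchor $p>Q+2$. By induction, $f$ vanishes on all anchors.

Consequently, on each segment the margins of the third group are $-u_0\cdot f,\ u_1\cdot f,\ \dots,\ u_{L+1}\cdot f$. None is positive, and by \eqref{eq:sum} a combination of them with positive coefficients is zero. Therefore
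\begin{equation}\label{eq:zero}
u_j\cdot f=0\qquad(0\le j\le L+1).
\end{equation}
The case $j=0$ says that $f$ sums to zero on each segment, so $\sum_kf_k=0$. By \eqref{eq:g} we get $\sum_k\alpha(k)=0$, and Lemma \ref{lem:cycle}(b) gives $\alpha=0$. That is, $f=g$.

Suppose that $B\ne S_n$, and let $k$ be the least index with $x_k\ne0$. Then $h$ and $g$ vanish before $k$, while $g_k=x_k\ne0$. So $k$ is not an anchor, and it lies in a block $J_j=\{p+1,\dots,p+L\}$ of some segment. As $p<k$, we have $h_p=0$ and $\bar v_{j-1}\cdot g=0$. Equation \eqref{eq:zero} now gives $v_j\cdot g=0$. Lemma \ref{lem:binary} yields $x_k=0$, a contradiction.
\end{proof}

We turn to Bob, who needs only a tie.

\begin{proposition}\label{prop:lower}
Let $r,\ell\ge1$ be integers, and let $A_1,\dots,A_m$ be $r$-close dice. At least $2^E$ dice tie all of $A_1,\dots,A_m$, where
\[
E=n-\lceil n/\ell\rceil\log(\ell+1)-2\log n-m\left(\tfrac12\log r+\log\ell+4\right).
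\]
\end{proposition}

\begin{proof}
Piling many faces on one value takes quadratically many one-steps. The following lemma makes this precise, and it is the source of the factor $\frac12$.

\begin{lemma}\label{lem:energy}
Every $r$-close die satisfies $\sum_kx_k^2\le12r$.
\end{lemma}

\begin{proof}
Raising or lowering a face by $1$ changes a single $h_k$ by $1$, so $\sum_k|h_k|\le2r$. Let $\varphi(t)=t|t|$, and follow the sequence $\varphi(h_0),\dots,\varphi(h_n)$, which starts and ends at $0$.

The sequence falls at step $k$ exactly when $x_k=-1$, and it then falls by $|h_{k-1}|+|h_k|\ge1$. So its total fall $D$ is at most $4r$, and these steps contribute at most $D$ to $\sum_kx_k^2$. When $x_k>0$, the sequence rises by
\[
\int_{h_{k-1}}^{h_k}2|t|\,dt\ge\frac{x_k^2}{2}.
\]
The total rise is also $D$, so these steps contribute at most $2D$. Hence $\sum_kx_k^2\le3D\le12r$.
\end{proof}

Cut $\{1,\dots,n\}$ into $\lceil n/\ell\rceil$ intervals of length at most $\ell$. For each $j$ define $w^{j}\in\mathbb Z^n$ by
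\[
w^j_k=g_k(A_j)-g_a(A_j),
\]
where $a$ is the first element of the interval $I$ that contains $k$. By \eqref{eq:g}, $|w^j_k|\le2\sum_{i\in I}|x_i(A_j)|$. The Cauchy--Schwarz inequality and Lemma \ref{lem:energy} give
\begin{equation}\label{eq:w}
\sum_k\big(w^j_k\big)^2\le4\ell^2\sum_ix_i(A_j)^2\le48\ell^2r.
\end{equation}
For $y\in\{0,1\}^n$, let $F(y)$ be the list consisting of the sums of $y$ over the intervals, the number $\sum_kky_k$, and the $m$ numbers $w^j\cdot y$.

Suppose $F(y)=F(y')$. Then $y-y'$ satisfies \eqref{eq:die}, so it is the vector of a die $B$. It sums to zero on each interval, and $g(A_j)-w^j$ is constant on each interval. Hence for every $j$,
\[
M(B,A_j)=(y-y')\cdot g(A_j)=(y-y')\cdot w^j=0.
\]
For fixed $y'$, distinct vectors $y$ give distinct dice. It therefore suffices to find a fiber of $F$ with at least $2^E$ elements.

Choose $y$ uniformly at random, and let $H$ denote Shannon entropy in bits. Each interval sum takes at most $\ell+1$ values, and $\sum_kky_k$ takes at most $n^2$ values. An integer-valued random variable with variance $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$.\footnote{Add an independent variable that is uniform on $[0,1]$, and use the fact that the Gaussian maximizes differential entropy for a given variance. See \cite[Chapter 8]{ct}.} By \eqref{eq:w}, the variance of $w^j\cdot y$ is at most $12\ell^2r$, so
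\[
H(w^j\cdot y)\le\tfrac12\log\big(256\,\ell^2r\big)=\tfrac12\log r+\log\ell+4.
\]
Subadditivity gives $H(F(y))\le n-E$, and so $H(y\mid F(y))\ge E$. This conditional entropy is an average of the logarithms of the fiber sizes. Thus some fiber has at least $2^E$ elements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\lambda=\log r$. Since $1\le\beta(n,r)\le n-1$, any bounded range of $r\ge4$ is absorbed by the implied constant. So we may assume that $r$ is large.

For the upper bound, let $L$ be the largest integer with $L^52^L\le\sqrt r$. Then $L\ge2$ and $L=\lambda/2-O(\log\lambda)$. Using $Q\le2L^2$ and $\sqrt r\le n$, we find
\[
Q+2\le L^52^L\le n,\qquad K^2Q\le2L^44^L\le r,\qquad KQ\le2L^32^L\le\frac{2n}{L^2}.
\]
Proposition \ref{prop:upper} gives
\[
\beta(n,r)\le\frac nL+\frac{16n}{L^2}=\frac{2n}{\lambda}\left(1+O\!\left(\frac{\log\lambda}{\lambda}\right)\right).
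\]

For the lower bound, apply Proposition \ref{prop:lower} with $\ell=\lceil\lambda\rceil$ to a kit of $m$ dice that are $r$-close. Only $S_n$ ties every member of a kit, so $E\le0$. Since $\lambda\le2\log n$, we have $\log n=O(n/\lambda)$, and hence
\[
\lceil n/\ell\rceil\log(\ell+1)+2\log n=O\!\left(\frac{n\log\lambda}{\lambda}\right).
\]
Therefore
\[
m\ge\frac{n\,\big(1-O(\lambda^{-1}\log\lambda)\big)}{\lambda/2+O(\log\lambda)}=\frac{2n}{\lambda}\left(1-O\!\left(\frac{\log\lambda}{\lambda}\right)\right).
\]
The statement about $\beta(n)$ is the case $r=n^2$.
\end{proof}

Three further statements follow from the same estimates.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] Uniformly for $n\ge4$ and $1\le r\le n^2$, we have $\beta(n,r)=\Theta\big(n/\log(r+1)\big)$.
\item[(b)] A kit of $(1+o(1))\,n/\log n$ dice must contain a die whose distance from $S_n$ is $n^{2-o(1)}$ one-steps.
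\item[(c)] Fix $0<\varepsilon<1$. For any set of at most $(1-\varepsilon)\,n/\log n$ dice, there are at least $2^{\varepsilon n-o(n)}$ dice that tie every member of the set.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} gives (a) for $r\ge r_0$, where $r_0$ is an absolute constant. For $r<r_0\le n^2$, use $\beta(n,r_0)\le\beta(n,r)\le n-1$. Only finitely many pairs $(n,r)$ remain. For (b), fix $0<a<2$. A kit of $\lfloor n^a\rfloor$-close dice has at least $(2/a-o(1))\,n/\log n$ members, and $2/a>1$. For (c), take $r=n^2$ and $\ell=\lceil\log n\rceil$ in Proposition \ref{prop:lower}.
\end{proof}

By part (c), the asymptotic value of $\beta(n)$ does not change if, as is usual for dominating sets, Amy need not beat the dice in her own kit. Nor does it change if she asks only for a die that does not tie Bob's.

It does matter that Bob commits to a single die. Let $V\subset\mathbb R^n$ be the space of dimension $n-2$ defined by the two equations in \eqref{eq:die}. The members of $\mathcal C_{n-1}$ span $V$ and add up to zero, so every sufficiently short vector in $V$ is the mean of $x(B)$ under some lottery over dice $B$. If Amy owns $m\le n-2$ dice, their margins define a linear map $V\to\mathbb R^m$, which either has a nonzero kernel or is onto. In both cases some nonzero vector of $V$ has no positive coordinate in its image. Bob thus has a lottery whose roll is not uniformly distributed, and against which none of Amy's dice has a positive expected margin. To answer all such lotteries she would need at least $n-1$ dice, whereas about $n/\log n$ answer every nonstandard die.

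\end{document}
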